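# Exact Low-Rank Recovery by Adam's Sharpness in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under label noise, stochastic gradient descent (SGD) is biased toward interpolating networks whose Hessian $H$ has a small trace, whereas Adam is biased toward a small value of $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$. What the second measure selects in matrix factorization has remained open, and it has been suggested that it does not favor low rank. We prove that it does. At every depth, it induces a power of the Schatten-1/2 quasi-norm, up to the distortion of the measurements on rank-one matrices. From an order-optimal number of Gaussian measurements, its global minimizers recover a rank-$r$ matrix exactly and have exactly $r$ active neurons in every hidden layer. The guarantee is independent of depth, width and condition number. The same layer-by-layer argument gives exact recovery for the trace of the Hessian at every depth, and we exhibit measurements on which Adam's measure succeeds while the trace fails. Finally, we show that Adam's measure can have spurious local minima however wide the network is and however small the restricted isometry constants are.**

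***Index Terms*—Adam, Implicit regularization, Deep matrix factorization, Low-rank matrix recovery, Schatten quasi-norm.**

## I. Introduction

Deep matrix factorization is a standard model for studying how an optimizer chooses among the many networks that fit the data. A linear network of depth $L\ge2$ has weights $W=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, and it computes $\pi(W)=W_L\cdots W_1$. Given a linear measurement operator $\mathcal A:\mathbb R^{d_L\times d_0}\to\mathbb R^m$ and a target $X_\star$ of rank $r\ge1$, the training loss is

$$\mathcal L(W)=\tfrac12\|\mathcal A(\pi(W)-X_\star)\|^2 .\tag{1}$$

We assume throughout that every hidden width is at least $r$, and we write $\Gamma$ for the zero set of $\mathcal L$.

With label noise and small steps, SGD drifts along the set of minimizers and reduces the trace of the Hessian [1]–[3]. Li, Wen and Lyu [4] derived the corresponding regularizer for Adam. The two measures are

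$$T(W)=\operatorname{tr}\nabla^2\mathcal L(W),\qquad S(W)=\operatorname{tr}\big(\operatorname{Diag}(\nabla^2\mathcal L(W))^{1/2}\big).\tag{2}$$

We call $S$ *Adam's sharpness*.

The trace $T$ is known to act like the nuclear norm [5], [6]. For $S$, the picture is less clear. It promotes sparsity in diagonal linear networks [4]. In deep matrix factorization, however, the experiments of [4] show Adam failing to improve on SGD, and the authors propose as the likely reason that minimizing $S$ does not favor low-rank solutions. The question is delicate because $S$ depends on the data and is not invariant under rotations of the hidden neurons. To our knowledge, no matrix recovery guarantee for $S$ is available even at depth two.

This paper determines the global minimizers of $S$ on $\Gamma$ under standard measurement models. We obtain four results.

First, $S$ induces a power of the Schatten-1/2 quasi-norm of $\pi(W)$, up to a factor controlled by the rank-one isometry constant.

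Second, $O(r(d_0+d_L))$ Gaussian measurements ensure that every global minimizer of $S$ on $\Gamma$ computes $X_\star$ exactly, using $r$ active neurons per hidden layer. Near-minimizers satisfy a quantitative error bound. At the level of global minimizers, this refutes the proposed explanation.

Third, the global minimizers of $T$ also recover $X_\star$ exactly at every depth, which improves the approximate guarantee of [6] for low-rank targets. On an explicit operator, $S$ still recovers $X_\star$ while $T$ incurs a constant relative error.

Fourth, $S$ can have local minima that no path of non-increasing sharpness connects to a correct network. Thus a local method that reduces $S$ can fail although the global minimizers are correct.

**Notations:** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm. Singular values $\sigma_i$ are listed in non-increasing order and extended by zeros. We set

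$$Q(X)=\sum_i\sigma_i(X)^{1/2},\qquad Q_j(X)=\sum_{i\le j}\sigma_i(X)^{1/2},$$

so the Schatten-1/2 quasi-norm is $\|X\|_{1/2}=Q(X)^2$. The columns of $U$ are $u_a$, and $\|U\|_{2,1}=\sum_a\|u_a\|$. A matrix $X$ is an *interpolant* if $\mathcal AX=\mathcal AX_\star$. The restricted isometry constant $\delta_j$ is the least $\delta$ such that

$$(1-\delta)\|Z\|_F^2\le\|\mathcal AZ\|^2\le(1+\delta)\|Z\|_F^2\quad\text{whenever }\operatorname{rank}Z\le j .$$

## II. Related Work

### A. Flatness in Matrix Factorization

Ding *et al.* [5] reduced a scaled Hessian trace at depth two to a weighted nuclear norm and proved exact recovery. The two-layer label-noise dynamics are studied further in [7]. Gatmiry *et al.* [6] showed that, at any depth, $T$ induces approximately a power of the nuclear norm. For Gaussian measurements they bounded the squared error by $(d_0+d_L)\|X_\star\|_*^2/m$, up to logarithmic factors. We use their arithmetic–geometric mean argument in Theorem 1, and the weighted nuclear norm reduction of [5] in Theorem 3. The closest result for $S$ is the $\ell_{1/2}$ bias in diagonal networks found in [4].

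### B. Column Penalties and Schatten Quasi-Norms

Fan *et al.* [8] and Jia *et al.* [9] expressed Schatten quasi-norms as minima of Euclidean column penalties over factorizations. Recovery by nuclear norm and Schatten quasi-norm minimization is well understood through isometry and null space conditions [10]–[12].

These results concern unitarily invariant penalties. Adam's sharpness measures the columns in data-dependent norms, so the singular value decomposition (SVD) need not be an optimal factorization. Our main technical step shows that optimal factorizations nevertheless remain nearly orthogonal, however different the lengths of their columns are.

## III. The Penalty Induced by Adam's Sharpness

### A. Sharpness in Terms of the Hidden Neurons

For a network $W$, put $U_\ell=W_L\cdots W_{\ell+1}$ and $V_\ell=(W_\ell\cdots W_1)^T$, with $U_L=I$ and $V_0=I$. Then $\pi(W)=U_\ell V_\ell^T=U_\ell W_\ell V_{\ell-1}^T$. The product is affine in the single weight $(W_\ell)_{ab}$, with derivative $u_{\ell,a}v_{\ell-1,b}^T$. The corresponding diagonal entry of the Hessian is therefore $\|\mathcal A(u_{\ell,a}v_{\ell-1,b}^T)\|^2$, and

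$$S=\sum_{\ell=1}^LB(U_\ell,V_{\ell-1}),\qquad B(U,V)=\sum_{a,b}\|\mathcal A(u_av_b^T)\|.\tag{3}$$

The same formula with squared summands gives $T$. It is useful to evaluate (3) on matrices that do not come from a network.

**Definition 1.** *A* pair *$(U,V)$ consists of $U\in\mathbb R^{d_L\times n}$ and $V\in\mathbb R^{d_0\times n}$ for some $n$. Its* product *is $UV^T$. An index $a$ is* active *if $u_a\ne0$ or $v_a\ne0$.*

*A* chain *is an arbitrary list of pairs $(U_\ell,V_\ell)$, $1\le\ell\le L-1$. Its sharpness is (3), with $U_L=I$ and $V_0=I$. A chain is* minimal for $X$ *if each pair has product $X$ and exactly $\operatorname{rank}X$ columns.*

In the chain of a network, the columns correspond to hidden neurons. An inactive neuron vanishes on every input and has no influence on the output.

For a compact SVD $X=P\Sigma R^T$, we call $(P\Sigma^{1/2},R\Sigma^{1/2})$ the *balanced pair* of $X$.

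**Lemma 1** ([9, Theorem 2] with $g(t)=\sqrt t$)**.** *Every pair satisfies $Q(UV^T)\le\sum_a(\|u_a\|\|v_a\|)^{1/2}$, with equality for a balanced pair.*

The restriction on the number of columns in [9] is removed by appending zero rows. Concatenating two balanced pairs shows that $Q(X+Y)\le Q(X)+Q(Y)$. The Cauchy–Schwarz inequality also gives

$$\|U\|_{2,1}\|V\|_{2,1}\ge Q(UV^T)^2.\tag{4}$$

**Lemma 2.** *Let $X\ne0$ have rank at most every hidden width.*

1) *Every minimal chain for $X$, padded with zero columns, is the chain of a network computing $X$.*
2) *If $\ker\mathcal A$ contains no rank-one matrix, then $S$ and $T$ have compact sublevel sets on the minimal chains for $X$.*

*Proof.* For 1), every $U_\ell$ with $1\le\ell<L$ has full column rank and the same column space as $X$. Set $W_1=V_1^T$, $W_L=U_{L-1}$, and $W_\ell=U_\ell^+U_{\ell-1}$ for $1<\ell<L$, where $+$ denotes the pseudoinverse. Then $U_\ell W_\ell=U_{\ell-1}$ and $W_\ell V_{\ell-1}^T=U_\ell^+X=V_\ell^T$. Pad these weights with zeros.

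For 2), there is $c>0$ with $\|\mathcal A(uv^T)\|\ge c\|u\|\|v\|$. On a sublevel set, every product $\|U_\ell\|_{2,1}\|V_{\ell-1}\|_{2,1}$ is thus bounded above. Since $V_0=I$, the matrix $U_1$ is bounded. By (4), $V_1$ is bounded away from zero, so $U_2$ is bounded, and so on. Starting instead from $U_L=I$ bounds all the $V_\ell$. The sublevel sets are also closed. □

### B. Schatten-1/2 Representation

Let $F(X)=\inf\{S(W):\pi(W)=X\}$ be the penalty induced on the end-to-end matrix.

**Theorem 1.** *If $\delta_1<1$ and $X\neq0$ has rank at most every hidden width, then*

$$\sqrt{1-\delta_1}\ \le\ \frac{F(X)}{L\,(d_0d_L)^{1/L}\,\|X\|_{1/2}^{\,1-1/L}}\ \le\ \sqrt{1+\delta_1}.\tag{5}$$

*Proof.* Put $b_\ell=\|U_\ell\|_{2,1}\|V_{\ell-1}\|_{2,1}$. By (3), $S$ lies between $\sqrt{1-\delta_1}\sum b_\ell$ and $\sqrt{1+\delta_1}\sum b_\ell$. By (4),

$$\prod_{\ell=1}^Lb_\ell=d_0d_L\prod_{\ell=1}^{L-1}\|U_\ell\|_{2,1}\|V_\ell\|_{2,1}\ge d_0d_L\|X\|_{1/2}^{L-1}.$$

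The arithmetic–geometric mean inequality gives the lower bound.

For the upper bound, let $(U,V)$ be the balanced pair of $X$, and take the chain $(t_\ell U,V/t_\ell)$. The product bound is then an equality. Choose $t_1,\dots,t_{L-1}>0$ successively so that $b_1,\dots,b_{L-1}$ equal the geometric mean. Then $b_L$ equals it too, and Lemma 2 realizes the chain by a network. □

The Schatten exponent is $1/2$ at every depth. By contrast, weight decay gives the exponent $2/L$ [13].

Theorem 1 alone does not give exact recovery. Its multiplicative error can exceed the entire contribution of the small singular values of $X_\star$. The next section removes this error.

## IV. Exact Low-Rank Recovery

### A. The Recovery Guarantee

We use the null space condition

$$Q_{2r}(Z)\le\tfrac14Q(Z)\qquad\text{for all }Z\in\ker\mathcal A,\tag{6}$$

and we measure the relative error by

$$\xi(X)=\frac{Q(X-X_\star)}{13\,Q(X_\star)}.$$

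**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that (6) holds and $\delta_1\le c_0/\sqrt r$. For every depth $L\ge2$ and all hidden widths at least $r$, the function $S$ attains a positive minimum $S_\star$ on $\Gamma$, and*

$$S(W)\ge\big(1+\xi(\pi(W))\big)S_\star\qquad\text{for all }W\in\Gamma.\tag{7}$$

*Every minimizer computes $X_\star$ and has exactly $r$ active neurons in each hidden layer.*

In particular, if $W\in\Gamma$ and $S(W)\le(1+\varepsilon)S_\star$, then

$$\|\pi(W)-X_\star\|_{1/2}\le169\,\varepsilon^2\|X_\star\|_{1/2}.$$

The bound $c_0/\sqrt r$ is required only on rank-one matrices. It therefore costs no extra power of $r$ in the sample size.

**Corollary 1.** *Condition (6) holds whenever $\delta_{64r}\le1/3$. Moreover, there is an absolute constant $C$ such that the following is true. If $\mathcal A$ has independent $\mathcal N(0,1/m)$ entries and*

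$$m\ge Cr(d_0+d_L),$$

*then with probability at least $1-4e^{-(d_0+d_L)}$ we have $\delta_{64r}\le1/3$, and the conclusions of Theorem 2 hold simultaneously for all rank-$r$ targets, depths and admissible widths.*

*Proof.* See Appendix A-C. □

The rank-$r$ matrices form a manifold of dimension $r(d_0+d_L-r)$, so this sample size is optimal up to the constant.

A condition of the form (6) is also necessary. Suppose that $\delta_1<1$, that the widths are at least $\min(d_0,d_L)$, and that every target of rank at most $r$ minimizes $F$ among its interpolants. Given $Z\in\ker\mathcal A$, take its best rank-$r$ approximation as $X_\star$ and compare it with $X_\star-Z$. Theorem 1 yields

$$Q_r(Z)\le\sqrt{\frac{1+\delta_1}{1-\delta_1}}\,\big(Q(Z)-Q_r(Z)\big).$$

### B. Analysis of a Single Hidden Layer

With all other pairs of a chain held fixed, the remaining pair is penalized column by column. The norms involved have the following property.

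**Definition 2.** *A norm $\varphi$ is* $\eta$-round *if it is differentiable away from zero and $\|\nabla\varphi(u)-u/\|u\|\|\le\eta$ for every $u\ne0$.*

For such a norm, $\varphi-\|\cdot\|$ is $\eta$-Lipschitz. In particular, $|\varphi(u)-\|u\||\le\eta\|u\|$.

**Lemma 3.** *If $\delta_1\le1/3$ and $U,V\ne0$, then $u\mapsto B(u,V)/\|V\|_{2,1}$ and $v\mapsto B(U,v)/\|U\|_{2,1}$ are $3\delta_1$-round norms.*

*Proof.* Each is a convex combination of norms $n(u)=(u^TGu)^{1/2}$ with $\|G-I\|\le\delta_1$. For a unit vector $u$,

$$\|\nabla n(u)-u\|=\frac{\|Gu-n(u)u\|}{n(u)}\le\frac{2\delta_1}{1-\delta_1}\le3\delta_1 .$$

Convex combinations preserve this bound. □

For two $\eta$-round norms $\varphi$ and $\psi$, define

$$J(U,V)=\sum_a\big(\varphi(u_a)+\psi(v_a)\big).$$

**Lemma 4** (Near-orthogonality)**.** *There are absolute constants $c,C>0$ with the following property. Let $U$ and $V$ each have $k$ columns, all nonzero, and suppose that $(U,V)$ minimizes $J$ among the $k$-column pairs with the same product. Then $\varphi(u_a)=\psi(v_a)=:s_a$ for every $a$. If $0<\theta:=\eta\sqrt k\le c$, the Gram matrices $M$ of $(u_a/s_a)$ and $N$ of $(v_a/s_a)$ satisfy*

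$$\|M-I\|\le C\theta^{1/3},\qquad\|N-I\|\le C\theta^{1/3}.$$

*Proof.* See Appendix A-A. □

The ratios $s_a/s_b$ do not enter this bound. That is why Theorem 2 is independent of the condition number.

**Lemma 5** (Replacement)**.** *There is an absolute constant $c_1\in(0,1/20]$ with the following property. Suppose that (6) holds and $\eta\sqrt r\le c_1$. Let $J_\star$ be the minimum of $J$ over the $r$-column pairs with product $X_\star$. Every pair whose product $X$ is an interpolant satisfies*

$$J(U,V)\ge(1+\xi(X))J_\star .$$

*If $J(U,V)=J_\star$, then the pair has exactly $r$ active indices.*

*Proof.* See Appendix A-B. □

### C. Extension to Arbitrary Depth

We replace the pairs of a chain one at a time. An intermediate chain has pairs with different products and need not describe any network. Only the final chain has to be realizable.

*Proof of Theorem 2.* Take $c_0=c_1/3$. Condition (6) implies $\mathcal AX_\star\ne0$. Hence both matrices are nonzero in any pair whose product is an interpolant.

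Fix $W\in\Gamma$ and put $\xi=\xi(\pi(W))$. For $\ell=1,\dots,L-1$ in turn, we replace $(U_\ell,V_\ell)$ by an $r$-column pair $(U'_\ell,V'_\ell)$ with product $X_\star$. Set $V'_0=I$.

At step $\ell$, the pair being replaced enters (3) only through

$$B(U,V'_{\ell-1})+B(U_{\ell+1},V)=\sum_a\big(\alpha\varphi(u_a)+\beta\psi(v_a)\big)=\sqrt{\alpha\beta}\,J(tU,V/t).$$

Here $\alpha=\|V'_{\ell-1}\|_{2,1}$, $\beta=\|U_{\ell+1}\|_{2,1}$ and $t=\sqrt{\alpha/\beta}$. By Lemma 3, the norms $\varphi$ and $\psi$ are $(c_1/\sqrt r)$-round.

Rescaling by $t$ changes neither the product nor the active indices. Choose $(U'_\ell,V'_\ell)$ so that $(tU'_\ell,V'_\ell/t)$ attains $J_\star$. By Lemma 5, the sharpness decreases by at least

$$\xi\,\big[B(U'_\ell,V'_{\ell-1})+B(U_{\ell+1},V'_\ell)\big].$$

Keep the first term at every step, and keep the second term as well at step $L-1$. These are exactly the $L$ terms of the sharpness of the final chain $\mathcal C'$. Therefore $S(W)\ge(1+\xi)S(\mathcal C')$.

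The chain $\mathcal C'$ is minimal for $X_\star$. By Lemma 2, the least sharpness $S_\star$ of such chains is attained by a network in $\Gamma$, and it is positive by Theorem 1. This proves (7) and shows that $S_\star=\min_\Gamma S$.

If $S(W)=S_\star$, then $\xi=0$ and no replacement decreases the sharpness. Thus $\pi(W)=X_\star$, and the last assertion of Lemma 5 applies to every hidden layer. □

## V. Comparison with the Trace, and Local Minima

### A. The Trace of the Hessian

The replacement argument also applies to the regularizer of SGD.

**Theorem 3.** *If $\delta_{64r}\le1/3$, then for every depth and all hidden widths at least $r$, the function $T$ attains its minimum on $\Gamma$, and every minimizer computes $X_\star$.*

*Proof.* See Appendix A-D. □

The two measures do not always select the same matrix. For $Z_0\ne0$, let $\mathcal A_{Z_0}$ be the orthogonal projection onto $Z_0^\perp$. A matrix $Z$ of rank at most $j$ satisfies $\langle Z,Z_0\rangle^2\le j\|Z\|_F^2\|Z_0\|^2$, so this operator has

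$$\delta_j\le j\|Z_0\|^2/\|Z_0\|_F^2 .\tag{8}$$

**Example 1** (Adam's sharpness succeeds and the trace fails)**.** Let $r\ge\max(7,c_0^{-2})$, and let all dimensions and widths equal $65r$. Take

$$X_\star=\operatorname{diag}(I_r,0),\qquad Z_0=\operatorname{diag}(I_r,\tfrac1{256}I_{64r}),\qquad\mathcal A=\mathcal A_{Z_0}.$$

Then $\delta_1\le1/r$, $Q(Z_0)=5r$ and $Q_{2r}(Z_0)=17r/16$. Theorem 2 applies, so every minimizer of $S$ computes $X_\star$.

The infimum of $T$ over the networks computing $X$ lies within the factors $1\pm\delta_1$ of $L(d_0d_L)^{1/L}\|X\|_*^{2-2/L}$ [6]. This also follows from the proof of Theorem 1, with $\|\cdot\|_F^2$ in place of $\|\cdot\|_{2,1}$. The interpolants are $X_t=X_\star-tZ_0$, and

$$\|X_t\|_*=r|1-t|+r|t|/4 .$$

Suppose that $\pi(W)=X_t$ and $T(W)\le\frac32\inf_\Gamma T$. Since $\delta_1\le1/7$ and $2-2/L\ge1$, we get $\|X_t\|_*\le2\|X_1\|_*=r/2$. Hence $t\ge1/2$, and at every depth

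$$\|\pi(W)-X_\star\|_F\ge\tfrac12\|X_\star\|_F .$$

### B. Spurious Local Minima

Activating a neuron at scale $t$ adds order $t$ to $S$, but it contributes only order $t^2$ to the product. Unused neurons therefore need not provide a descent direction. This is analogous to the local minimality of basic solutions in $\ell_p$ minimization with $p<1$ [14].

**Definition 3.** *A network $W\in\Gamma$ is a* trap *if it is a local minimizer of $S$ on $\Gamma$, and $\pi$ is constant along every continuous path in $\{W'\in\Gamma:S(W')\le S(W)\}$ that starts at $W$.*

**Theorem 4.** *Suppose that $\ker\mathcal A$ contains no rank-one matrix. Let $X$ be an interpolant of rank $k\ge1$, and suppose that $\mathcal A$ is injective on the tangent space at $X$ to the rank-$k$ matrices. Then, for every depth and all hidden widths at least $k$, some trap computes $X$.*

*Proof.* See Appendix A-E. □

**Example 2** (Gaussian measurements)**.** Let $X_\star=xy^T$ be $d\times d$ with $d\ge3$, and take $m=d^2-1$ Gaussian measurements. Almost surely, the kernel is spanned by an invertible matrix $Z$ with $t=y^TZ^{-1}x\ne0$. The interpolant $X=X_\star-tZ$ has rank $d-1$, with left and right null vectors $p=Z^{-T}y$ and $q=Z^{-1}x$. Its tangent space is $\{Y:p^TYq=0\}$, and $p^TZq=t\ne0$.

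Thus all widths at least $d-1$ admit a trap computing $X\ne X_\star$. For large $d$, Corollary 1 shows that with high probability all global minimizers are nevertheless correct.

**Example 3** (Arbitrarily small isometry constants)**.** Let $X_\star$ be any rank-$r$ matrix, and let all dimensions and widths be at least $r+k$. Choose a rank-$k$ matrix $X$ whose nonzero singular values all equal $t\ge\|X_\star\|$, and whose row and column spaces are orthogonal to those of $X_\star$.

For $\mathcal A=\mathcal A_{X-X_\star}$, (8) gives $\delta_j\le j/k$. Compressing $X-X_\star$ to the orthogonal complements of the column and row spaces of $X$ gives $-X_\star\ne0$. Hence $X-X_\star$ is not tangent at $X$, and Theorem 4 applies. Large $k$ makes the isometry constants of any fixed order arbitrarily small, and large $t$ makes the error of the trap arbitrarily large.

## VI. Conclusion

Adam's sharpness favors low rank in deep matrix factorization. It acts as a Schatten-1/2 penalty, and its global minimizers recover the target exactly, with the fewest possible active neurons, from an order-optimal number of Gaussian measurements. It can also have spurious local minima that additional width does not remove.

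Our results concern the regularizer identified in [4], with labels whose mean is exactly low-rank. We do not prove that the iterates of Adam converge to a global minimizer or to a trap. Whether traps typically exist for Gaussian measurements with $m$ of order $r(d_0+d_L)$, and whether they cause the failures observed in [4], remain open.

## Appendix A: Deferred Proofs

### A. Proof of Lemma 4

All implied constants in this proof are absolute. Put $\rho=\theta^{2/3}$. By taking $c$ small, we may assume $\eta\le\theta\le\rho\le1/10$.

The change $(u_a,v_a)\mapsto(tu_a,v_a/t)$ preserves the product. Optimality at $t=1$ gives $\varphi(u_a)=\psi(v_a)=s_a$. Write

$$\bar u_a=u_a/s_a,\qquad\bar v_a=v_a/s_a,\qquad K=\tfrac12(M+N),\qquad\Lambda=\max\{1,\|M\|,\|N\|\}.$$

We use shears to control columns of different lengths and reflections to control columns of similar lengths.

*1) Shears:* Roundness gives

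$$\nabla\varphi(u_a)=\bar u_a+p_a,\qquad\nabla\psi(v_a)=\bar v_a+q_a,\qquad\|p_a\|,\|q_a\|\le\eta+\frac{\eta}{1-\eta}\le3\eta .$$

Set $\alpha_{ab}=\langle p_a,\bar u_b\rangle$ and $\beta_{ab}=\langle q_a,\bar v_b\rangle$. Each of these two matrices has Frobenius norm at most $3\theta\sqrt\Lambda$. Thus the matrix with entries $\omega_{ab}=|\alpha_{ab}|+|\alpha_{ba}|+|\beta_{ab}|+|\beta_{ba}|$ satisfies $\|\omega\|_F\le12\theta\Lambda$.

For $a\ne b$, the simultaneous changes $u_a\mapsto u_a+tu_b$ and $v_b\mapsto v_b-tv_a$ preserve the product. Differentiating $J$ at $t=0$ yields

$$s_b(M_{ab}+\alpha_{ab})=s_a(N_{ab}+\beta_{ba}).$$

This also holds for $a=b$, by Euler's identity. Exchange $a$ and $b$, then add and subtract the two equations. We obtain

$$|M_{ab}-N_{ab}|\le\omega_{ab},\qquad2|s_a-s_b|\,|K_{ab}|\le\max(s_a,s_b)\,\omega_{ab}.\tag{9}$$

*2) Reflections:* Let $\mathcal I$ be a nonempty set of indices on which the $s_a$ differ by a factor of at most $e^{2\rho}$. We claim that the principal submatrix $K_{\mathcal I}$ satisfies

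$$\|K_{\mathcal I}-I\|=O(\sqrt\rho\,\Lambda).\tag{10}$$

After scaling $U$ and $V$ by a common factor, we have $s_a\in[1,e^{2\rho}]$ on $\mathcal I$. All columns of $U_{\mathcal I}$ and $V_{\mathcal I}$ then have length $1+O(\rho)$. Their Gram matrices $G_U$ and $G_V$ have norm $O(\Lambda)$, and $G=\frac12(G_U+G_V)$ satisfies $\|G-K_{\mathcal I}\|=O(\rho\Lambda)$.

Let $\mu$ be an eigenvalue of $G$ with unit eigenvector $x$, and fix $a_0\in\mathcal I$. Let $R$ be the reflection sending the coordinate vector $e_{a_0}$ to $x$, or the identity if the two coincide. Then $R-I$ has rank at most one and norm at most two. The pair $(U',V')=(U_{\mathcal I}R,V_{\mathcal I}R)$ has the same product as $(U_{\mathcal I},V_{\mathcal I})$, and

$$\|u'_{a_0}\|^2+\|v'_{a_0}\|^2=2\mu,\qquad\sum_{a\in\mathcal I}\big(\|u'_a-u_a\|+\|v'_a-v_a\|\big)=O(\sqrt{k\Lambda}).$$

List the $2|\mathcal I|$ old column lengths as $t_i$ and the corresponding new lengths as $t'_i$. The replacement cannot decrease $J$, and the differences between $\varphi,\psi$ and the Euclidean norm are $\eta$-Lipschitz. Hence $\sum_i(t'_i-t_i)\ge-O(\theta\Lambda)$. Since $R$ is orthogonal, $\sum_it_i'^2=\sum_it_i^2$. Therefore

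$$\sum_i\big[(t'_i-1)^2-(t_i-1)^2\big]=-2\sum_i(t'_i-t_i)\le O(\theta\Lambda).\tag{11}$$

By convexity and $t_i\ge1/2$, each bracket in (11) is at least

$$2(t_i-1)(t'_i-t_i)\ge-O(\rho)\,|t_i'^2-t_i^2| .$$

The absolute sum of the diagonal entries of a matrix is at most its nuclear norm. Since $\|R-I\|_*\le2$, it follows that

$$\sum_i|t_i'^2-t_i^2|\le\|R^TG_UR-G_U\|_*+\|R^TG_VR-G_V\|_*\le4(\|G_U\|+\|G_V\|)=O(\Lambda).$$

Use these lower bounds for all brackets in (11) except the two belonging to $a_0$. The triangle inequality in $\mathbb R^2$ then gives

$$2(\sqrt\mu-1)^2\le(\|u'_{a_0}\|-1)^2+(\|v'_{a_0}\|-1)^2=O(\rho\Lambda).$$

As $\mu=O(\Lambda)$, we get $|\mu-1|=O(\sqrt\rho\,\Lambda)$. This holds for every eigenvalue of $G$, which proves (10).

*3) Combining the scales:* Partition the indices into the classes $\mathcal I_j=\{a:e^{j\rho}\le s_a<e^{(j+1)\rho}\}$, $j\in\mathbb Z$. The block tridiagonal part of $K-I$ equals $D_{\rm even}+D_{\rm odd}-D_{\rm single}$. Here $D_{\rm even}$ and $D_{\rm odd}$ retain the diagonal blocks on $\mathcal I_j\cup\mathcal I_{j+1}$ for even and odd $j$, respectively, and $D_{\rm single}$ retains those on the $\mathcal I_j$. By (10), each of the three has norm $O(\sqrt\rho\,\Lambda)$.

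Outside the block tridiagonal part, we have $|s_a-s_b|\ge\frac\rho2\max(s_a,s_b)$. By (9), these entries have total Frobenius norm at most $12\theta\Lambda/\rho$. Also by (9), $\|M-N\|\le12\theta\Lambda$. Since $\sqrt\rho=\theta/\rho=\theta^{1/3}$, we conclude that

$$\max\{\|M-I\|,\|N-I\|\}\le C'\theta^{1/3}\Lambda$$

for an absolute constant $C'$. In particular, $\Lambda\le1+C'\theta^{1/3}\Lambda$. For small enough $c$ this forces $\Lambda\le2$, and the lemma follows. □

### B. Proof of Lemma 5

We may take $\eta=c_1/\sqrt r$. Pad the given pair with zeros so that it has $n\ge3r$ columns. For a matrix $X$ of rank at most $n$, let $J_n(X)$ be the minimum of $J$ over the $n$-column pairs with product $X$. It is attained because $J$ is coercive.

Let $X$ be such a matrix that is also an interpolant, and consider a pair attaining $J_n(X)$. At each index, either both columns vanish or both are nonzero. In both cases $\varphi(u_a)=\psi(v_a)=:s_a$. Order the indices so that $s_1\ge s_2\ge\cdots$, extend the sequence by zeros, and put $\tau=\sum_{a>r}s_a$. We will prove

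$$Q(X-X_\star)\le1.4\,\tau,\qquad J_n(X)\ge J_n(X_\star)+\tau/4 .\tag{12}$$

*1) Singular values of partial sums:* Every subset of the columns is optimal for its own product. Choose $c_1$ so small that Lemma 4 gives $\|M-I\|,\|N-I\|\le0.05$ on every set of at most $101r$ active indices. For any set $\mathcal I$ of at most $101r$ indices, we then have

$$0.95\,s_{(i)}\le\sigma_i\Big(\sum_{a\in\mathcal I}u_av_a^T\Big)^{1/2}\le1.05\,s_{(i)},\tag{13}$$

where $s_{(i)}$ is the $i$th largest of the numbers $s_a$, $a\in\mathcal I$.

Write $X=X_0+X_1+E$, where $X_0$ contains the first $r$ terms $u_av_a^T$, $X_1$ the next $100r$, and $E$ the rest. Split $E$ into consecutive blocks of $100r$ terms. Since $s_{r+i}\le\tau/i$, (13) gives

$$\|E\|\le1.05^2\sum_{j\ge1}\Big(\frac{\tau}{100rj}\Big)^2\le\Big(\frac{\tau}{50r}\Big)^2.\tag{14}$$

*2) The null space condition:* Put $Z=X-X_\star\in\ker\mathcal A$ and $D=X_\star-X_0$. Then $Z=X_1+E-D$ and $\operatorname{rank}D\le2r$. We use Weyl's inequality $\sigma_{i+j-1}(Y+Y')\le\sigma_i(Y)+\sigma_j(Y')$ [17]. It gives $\sigma_{2r+i}(Z)\le\sigma_i(X_1+E)$. By Lemma 1, and by (13) applied to single indices,

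$$Q(Z)-Q_{2r}(Z)\le Q(X_1+E)\le1.05\,\tau .$$

Condition (6) now yields $Q_{2r}(Z)\le0.35\,\tau$ and $Q(Z)\le1.4\,\tau$. This is the first part of (12).

*3) Replacing the tail:* Let $Z'=Z-E=X_0+X_1-X_\star$. By (14) and Weyl's inequality,

$$Q_{2r}(Z')\le Q_{2r}(Z)+2r\|E\|^{1/2}\le0.39\,\tau .$$

Since $X_\star$ has rank $r$, we have $\sigma_i(Z')\ge\sigma_{r+i}(X_0+X_1)$. Two applications of (13) give

$$Q_{2r}(X_1)\le1.05\sum_{i=1}^{2r}s_{r+i}\le\frac{1.05}{0.95}\,Q_{2r}(Z')\le0.44\,\tau .$$

Let $P$ be the orthogonal projection onto the column space of $D=X_1-Z'$. Its rank is at most $2r$, so

$$Q(D)\le Q(PX_1)+Q(PZ')\le Q_{2r}(X_1)+Q_{2r}(Z')\le0.83\,\tau .$$

Keep the first $r$ columns and replace all the others by the balanced pair of $D$. The new pair has product $X_\star$ and needs at most $3r\le n$ columns. The removed columns cost $2\tau$, and the inserted ones cost at most $2(1+\eta)Q(D)\le1.75\,\tau$. This is the second part of (12).

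*4) Conclusion:* Applying (12) to $X=X_\star$ shows that $\tau=0$ for every optimal pair of $X_\star$. Every such pair therefore has exactly $r$ active indices, and $J_n(X_\star)=J_\star$.

The balanced pair of $X_\star$ gives $J_\star\le2.1\,Q(X_\star)$. For the original pair with product $X$, (12) implies

$$J(U,V)\ge J_n(X)\ge J_\star+\tfrac16Q(X-X_\star)\ge(1+\xi(X))J_\star .$$

If $J(U,V)=J_\star$, then $X=X_\star$ and the pair is optimal, so it has exactly $r$ active indices. □

### C. Proof of Corollary 1

Let $0\ne Z\in\ker\mathcal A$. As in [10], split its SVD into consecutive blocks $Z_1,Z_2,\dots$ of $64r$ terms. Then $\|Z_{j+1}\|_F\le\|Z_j\|_*/\sqrt{64r}$. If $\delta_{64r}\le1/3$, the equation $\mathcal AZ=0$ gives

$$\|Z_1\|_F\le\sqrt2\sum_{j\ge2}\|Z_j\|_F\le\frac{\sqrt2\,\|Z\|_*}{\sqrt{64r}} .$$

Consequently,

$$\sum_{i\le2r}\sigma_i(Z)\le\sqrt{2r}\,\|Z_1\|_F\le\tfrac14\|Z\|_* .\tag{15}$$

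In particular, $\sigma:=\sigma_{2r}(Z)>0$. The usual comparison of null space conditions [15] reads

$$3\sqrt\sigma\,Q_{2r}(Z)\le3\sum_{i\le2r}\sigma_i(Z)\le\sum_{i>2r}\sigma_i(Z)\le\sqrt\sigma\,\big(Q(Z)-Q_{2r}(Z)\big),$$

which proves (6).

For Gaussian measurements, we use Gordon's theorem [16] together with Gaussian concentration. If a subset of the Frobenius unit sphere has Gaussian width $w$, then with probability at least $1-2e^{-t^2/2}$, every $Z$ in it satisfies

$$\big|\|\mathcal AZ\|-1\big|\le(w+t+1)/\sqrt m .$$

Put $d=d_0+d_L$. The unit matrices of rank at most $j$ have $w\le\sqrt j(\sqrt{d_0}+\sqrt{d_L})\le\sqrt{2jd}$. Taking $t=\sqrt{2d}$ gives $\delta_j\le12\sqrt{jd/m}$ whenever $m\ge16jd$, with probability at least $1-2e^{-d}$. Apply this with $j=1$ and $j=64r$. For a large enough $C$, we obtain $\delta_1\le c_0/\sqrt r$ and $\delta_{64r}\le1/3$. □

### D. Proof of Theorem 3

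We replace the pairs one at a time, as in Section IV-C. A single pair enters $T$ through $\|PU\|_F^2+\|RV\|_F^2$, where $P$ and $R$ are positive definite matrices determined by the neighboring pairs. Since $\delta_1\le1/3$, each has condition number at most $\sqrt2$. Among the pairs with product $X$, the least value of this expression is $2\|PXR\|_*$, and it is attained with $\operatorname{rank}X$ columns.

Let $0\ne Z\in\ker\mathcal A$, and put $\mu=\sigma_{\min}(P)\sigma_{\min}(R)$. Then $\mu\sigma_i(Z)\le\sigma_i(PZR)\le2\mu\sigma_i(Z)$. Mirsky's inequality $\|Y-Y'\|_*\ge\sum_i|\sigma_i(Y)-\sigma_i(Y')|$ [17] and (15) yield

$$\|P(X_\star+Z)R\|_*-\|PX_\star R\|_*\ge\sum_{i>r}\sigma_i(PZR)-\sum_{i\le r}\sigma_i(PZR)\ge\tfrac\mu4\|Z\|_*>0 .$$

Thus every pair in the chain of $W\in\Gamma$ can be replaced by an $r$-column pair with product $X_\star$ without increasing $T$. The decrease is strict if $\pi(W)\ne X_\star$. By Lemma 2, the minimum of $T$ over the minimal chains for $X_\star$ is attained by a network. Both assertions follow. □

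### E. Proof of Theorem 4

Consider the minimal chains for $X$, padded to the given widths with zeros in the columns $a>k$. Let $S_X$ be their least sharpness, and let $\mathcal M$ be the set of those attaining it. By Lemma 2, $\mathcal M$ is nonempty and closed, and each of its elements is the chain of a network in $\Gamma$.

Fix $\mathcal C\in\mathcal M$. In this proof, constants may depend on $\mathcal C$ and $\mathcal A$. Let $\mathcal C'$ be the chain of a network in $\Gamma$, and suppose that $\mathcal C'$ is sufficiently close to $\mathcal C$. Delete the columns $a>k$ from each of its pairs to obtain a chain $\mathcal C''$, and let $t$ be the sum of the lengths of the deleted columns.

In (3), a deleted column of $U_\ell$ is paired with the first column of $V_{\ell-1}$. Likewise, a deleted column of $V_\ell$ is paired with the first column of $U_{\ell+1}$. These first columns are bounded away from zero, and the resulting terms are distinct. Since $\mathcal A$ is bounded below on rank-one matrices, there is $c>0$ with

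$$S(\mathcal C')\ge S(\mathcal C'')+ct.\tag{16}$$

Let $(U,V)$ be a pair of $\mathcal C''$, and put $Y=UV^T$. Then $Y$ has rank $k$ and is close to $X$. The deleted columns have a product of norm $O(t^2)$, so $\|\mathcal A(Y-X)\|=O(t^2)$. The restriction of $\mathcal A$ to the rank-$k$ matrices is an immersion at $X$. Hence $\|Y-X\|=O(t^2)$.

Define

$$\widetilde U=XV(V^TV)^{-1},\qquad\widetilde V^T=\widetilde U^+X .$$

Since $U=YV(V^TV)^{-1}$ and $V^T=U^+Y$, this pair is within $O(t^2)$ of $(U,V)$. The matrix $\widetilde U$ has rank $k$ and its columns lie in the column space of $X$, so $\widetilde U\widetilde V^T=X$. Correcting all the pairs in this way gives a minimal chain for $X$. As $S$ is locally Lipschitz, $S(\mathcal C'')\ge S_X-O(t^2)$. Together with (16), this gives

$$S(\mathcal C')\ge S_X+ct/2$$

in a small enough neighborhood of $\mathcal C$.

A network with chain $\mathcal C$ is therefore a local minimizer of $S$ on $\Gamma$. Moreover, if $S(\mathcal C')\le S_X$, then $t=0$ and every $Y$ equals $X$, so $\mathcal C'\in\mathcal M$.

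Finally, take a continuous path in $\{W'\in\Gamma:S(W')\le S_X\}$ that starts at this network. The set of times at which its chain lies in $\mathcal M$ is nonempty and closed. It is also open, by the preceding paragraph applied at each point of $\mathcal M$. It is therefore the whole interval, and the product equals $X$ along the entire path. □
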